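# Cloud-based distributed constrained optimisation without strong convexity: convergence and sharp last-iterate rate of the primal-dual first-order method

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the primal-dual first-order (PDFO) method of Xu, Ling, Li and Wang, in which agents and a cloud center jointly solve a convex program with local and global constraints. Its convergence theorem requires a strongly convex global objective function. We remove this requirement without changing the method. Suppose that the data are convex and smooth, the constraint Jacobian is bounded on the local constraint sets, and some optimal multiplier lies below the method's clipping level. Let the agents' step size $a$ and the penalty $\rho$ satisfy the original condition and $a\rho<1$, and let the constant step size of the cloud center be small enough. Then the iterates converge to a primal-dual solution, and the KKT residual of the last iterate is $O(k^{-1/4})$. This exponent is sharp for the method, and convergence can fail when $a\rho=1$. With polyhedral local sets, convergence is linear for linear programs, convex quadratic programs and strongly convex problems.

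**Keywords:** cloud computing; distributed optimisation; PDFO; Arrow–Hurwicz method; last-iterate convergence; Zames–Falb multipliers.

## 1 Introduction

This paper is concerned with $n$ agents that communicate through a cloud center. Agent $i$ holds a variable $x_i\in\mathbb R^{p_i}$, a cost $f_i$ and a constraint set $\mathcal X_i$. The cloud center holds a cost $h$ and constraint functions $g_1,\dots,g_m$, which depend on $x=[x_1;\cdots;x_n]\in\mathbb R^p$. With $f(x)\triangleq\sum_i f_i(x_i)$, $\mathcal X\triangleq\mathcal X_1\times\cdots\times\mathcal X_n$ and $G\triangleq[g_1;\cdots;g_m]$, the problem is

$$\min\ f(x)+h(x),\qquad s.t.\quad x\in\mathcal X,\quad G(x)\le0. \tag{1}$$

This model arises in multi-robot coordination (Hale et al., 2015) and in network resource allocation. Xu et al. (2018) proposed the PDFO method for it. Each iteration consists of projected gradient steps and one exchange of messages, whose length for agent $i$ is proportional to $p_i$.

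Their main theorem proves convergence, without a rate, when $\mathcal X$ is bounded and $h$ is strongly convex. Its admissible step size tends to zero with the strong convexity constant of $h$. This excludes linear programs and problems with no global cost. It also excludes the benchmark in that paper, whose global cost depends only on the relative positions of three agents.

There is a reason to expect such a hypothesis. The cloud center treats $G\le0$ by a plain step of Arrow et al. (1958), with neither extrapolation nor a penalty on $G$. With constant step sizes, such steps can fail to converge on bilinear problems (Bailey et al., 2020; He et al., 2022). Nan et al. (2026) prove that their averages converge in matrix games, and confirm that their last iterates need not. The usual remedies change the algorithm, by extrapolation (Hamedani and Aybat, 2021) or by augmenting the inequality constraints (Xu, 2021; Xiong and Xu, 2026).

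We show that PDFO needs no such change, because the agents' inexact updates damp the oscillation at the cloud center. We assume smooth convex data, a bounded constraint Jacobian and an optimal multiplier below the clipping level. For the constant step sizes in equation (8), we prove convergence of the whole sequence and an $O(k^{-1/4})$ bound on the KKT residual of the last iterate. We also prove a matching worst-case lower bound, and linear convergence under an error bound.

Section 2 recalls the method, states the convergence results and compares them with earlier work. Section 3 gives worst-case examples, and Section 4 concludes. The proofs are in the appendices.

## 2 PDFO method without strong convexity

Section 2.1 describes the recursion and Section 2.2 analyses it. Related results are discussed in Section 2.3.

### 2.1 Algorithm outline

The cloud center keeps a copy $y$ of $x$, which turns equation (1) into

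$$\min\ f(x)+h(y),\qquad s.t.\quad x=y,\quad x,y\in\mathcal X,\quad G(y)\le 0. \tag{2}$$

Its Lagrangian is $\mathcal L(x,y,\mu,\nu)=f(x)+h(y)+\langle\mu,x-y\rangle+\langle\nu,G(y)\rangle$, and its optimal value is denoted by $F^*$. Put $\mathcal D\triangleq[0,\nu_{\max}]^m$, $\Omega\triangleq\mathcal X\times\mathcal X\times\mathbb R^p\times\mathcal D$ and $z\triangleq(x,y,\mu,\nu)$. Given $a,b,\rho>0$ and $z^0\in\Omega$, the PDFO recursion is

$$x^{k+1}=\mathcal P_{\mathcal X}\big[x^k-a\big(\nabla f(x^k)+\mu^k+\rho(x^k-y^k)\big)\big],\tag{3}$$

$$y^{k+1}=\mathcal P_{\mathcal X}\big[y^k-b\big(\nabla h(y^k)+\nabla G(y^k)^\top\nu^k-\mu^k-\rho(x^{k+1}-y^k)\big)\big],\tag{4}$$

$$\mu^{k+1}=\mu^k+\rho(x^{k+1}-y^{k+1}),\tag{5}$$

$$\nu^{k+1}=\mathcal P_{\mathcal D}\big[\nu^k+bG(y^{k+1})\big].\tag{6}$$

Here $\mathcal P$ is Euclidean projection and $\nabla G$ is the Jacobian. Equation (3) splits across the agents, and the cloud center performs the other updates.

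### 2.2 Convergence analysis

We work under three assumptions.

**Assumption 1:** *Problem (2) has an optimal primal-dual solution $z^\circ$ with $\nu_j^\circ<\nu_{\max}$ for all $j$.*

**Assumption 2:** *The functions $f$ and $h$ are convex on $\mathbb R^p$, and their gradients are Lipschitz continuous with constants $L_f,L_h\ge0$.*

**Assumption 3:** *The sets $\mathcal X_i$ are closed and convex. Each $g_j$ is convex on $\mathbb R^p$, and its gradient is Lipschitz continuous with constant $L_{g_j}\ge0$. There is $\delta>0$ such that $\|\nabla G(x)\|^2\le\delta$ on $\mathcal X$.*

Define $\Lambda\triangleq L_h+\nu_{\max}\sum_jL_{g_j}$. If $G$ is affine, we also allow $\nu_{\max}=\infty$, with $\Lambda=L_h$.

The set $\mathcal X$ may be unbounded. If it is bounded, a finite $\delta$ always exists. If in addition $\bar x\in\mathcal X$ satisfies $G(\bar x)<0$, the usual Slater bound (Xu et al., 2018, Appendix A) shows that Assumption 1 holds whenever

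$$\nu_{\max}>\frac{(f+h)(\bar x)-\min_{\mathcal X}f-\min_{\mathcal X}h}{\min_j(-g_j(\bar x))}.$$

Let $\mathcal N$ denote the normal cone. For $z\in\Omega$, define the KKT map and the KKT residual by

$$\Phi(z)\triangleq\begin{bmatrix}\nabla f(x)+\mu+\mathcal N_{\mathcal X}(x)\\ \nabla h(y)+\nabla G(y)^\top\nu-\mu+\mathcal N_{\mathcal X}(y)\\ y-x\\ -G(y)+\mathcal N_{\mathcal D}(\nu)\end{bmatrix},\qquad r(z)\triangleq\operatorname{dist}(0,\Phi(z)).\tag{7}$$

Let $\mathcal Z^*$ be the set of optimal primal-dual solutions of problem (2) that lie in $\Omega$. The next lemma, proved in Appendix A, says that clipping $\nu$ creates no false solutions.

**Lemma 1:** *Under Assumptions 1–3, the set $\mathcal Z^*$, the set of zeros of $\Phi$ and the set of fixed points of (3)–(6) coincide.*

Our main result is proved in Appendix B.

**Theorem 1:** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let Assumptions 1–3 hold, and let*

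$$a\le\frac1{L_f+\rho},\qquad a\rho<1,\qquad b\le c_0\min\Big\{a,\ \frac1\Lambda,\ \frac{\rho(1-a\rho)}{\delta}\Big\},\tag{8}$$

*where $1/0=\infty$. Then the following hold for every $z^0\in\Omega$.*

*(i) The sequence $z^k$ generated by (3)–(6) converges to a point $z^\infty\in\mathcal Z^*$.*

*(ii) For a constant $C$ depending only on $a,b,\rho,\Lambda,\delta$, and all $k\ge1$,*

$$\|z^k-z^*\|\le C\|z^0-z^*\|\quad\text{for every }z^*\in\mathcal Z^*,\tag{9}$$

$$r(z^k)\le C\operatorname{dist}(z^0,\mathcal Z^*)\,k^{-1/4}.\tag{10}$$

*(iii) Each of $r(z^k)$, $|f(x^k)+h(y^k)-F^*|$, $\|x^k-y^k\|$ and $[g_j(y^k)]_+$ is $o(k^{-1/4})$.*

**Remark 1:** Theorem 1 of Xu et al. (2018) assumes that $h$ is $M_h$-strongly convex and requires

$$a\le\frac1{L_f+\rho},\qquad b\le\min\Big\{\frac1{\Lambda+\rho},\ \frac1{\sqrt\delta},\ \frac{M_h}\delta\Big\}.$$

Their $\delta$ is a squared Lipschitz constant of $G$ on $\mathcal X$, which agrees with ours when $\mathcal X$ has interior points. Equation (8) keeps their range of $a$, since $a\rho<1$ is automatic when $L_f>0$. It replaces $M_h$ by $\rho(1-a\rho)$, which the user controls. Their lower bound on $\nu_{\max}$ grows with the initial error, whereas Assumption 1 does not involve $z^0$.

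The price is the factor $c_0$, which we do not evaluate, and the condition $b\le c_0a$. For strongly convex $h$, their theorem may therefore permit a larger $b$.

With the same parameters, the method converges linearly on well-behaved problems. The proof is in Appendix C.

**Corollary 1:** *In the setting of Theorem 1, suppose that $\operatorname{dist}(z^k,\mathcal Z^*)=O(r(z^k))$. Then $\|z^k-z^\infty\|=O(\vartheta^k)$ for some $\vartheta<1$. This error bound holds if $\mathcal X$ is polyhedral and either*

*(a) $f$ and $h$ are convex quadratic, possibly linear, and $G$ is affine; or*

*(b) $f+h$ is strongly convex.*

Neither case requires unique multipliers or strict complementarity.

### 2.3 Comparisons with existing works

The closest result is the theorem of Xu et al. (2018) discussed in Remark 1. We know of no earlier convergence proof for PDFO without strong convexity, and of no earlier rate for it.

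Other algorithms are known to solve merely convex problems with nonlinear constraints. Hamedani and Aybat (2021), Xu (2021) and Xiong and Xu (2026) obtain $O(1/k)$ rates for averaged iterates. For monotone Lipschitz problems, the extragradient method has an $O(k^{-1/2})$ last-iterate residual (Cai et al., 2022). Aybat and Wang (2026) obtain linear rates for restarted methods under metric subregularity. All of these use extrapolation or augmentation of the inequality constraints. We do not claim that PDFO is faster. Our results show that it converges with neither device, and determine its worst-case exponent.

The idea that auxiliary variables can damp saddle-point dynamics is known in continuous time (Yamashita et al., 2020; Holding and Lestas, 2021; You and Mallada, 2021). Those arguments rely on an energy that is nonincreasing along the flow. For (3)–(6), the discretisation errors are quadratic in the first differences of the iterates, while the damping controls only second differences. The errors must therefore be cancelled, including those caused by the projections.

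To do so, we test the recursion against combinations of past and future iterates. This is the multiplier technique of Zames and Falb (1968) and Willems and Brockett (1968). Lessard et al. (2016) brought it to optimisation algorithms, and Zhang et al. (2022) applied their framework to alternating descent-ascent. What is new here is the choice of multipliers, which cancel the primal-dual coupling to high order, and their use with nonlinear constraints. Passing from the best iterate to the last through approximate monotonicity, and proving sharpness on bilinear examples, follows the pattern of Golowich et al. (2020).

## 3 Worst-case examples

Both limitations of Theorem 1 discussed below occur for a scalar linear program. Let $n=p=m=1$, $0<s\le1$, $\nu_{\max}>2$, and

$$f=0,\qquad h(y)=-sy,\qquad g_1(y)=sy,\qquad\mathcal X=[-3,3].\tag{11}$$

The unique primal-dual solution is $z^*=(0,0,0,1)$. Assumptions 1–3 hold with $L_f=\Lambda=0$ and $\delta=1$, whatever the value of $s$. The following theorem is proved in Appendix C.

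**Theorem 2:** *Apply PDFO to problem (11).*

*(i) If $s=1$, $a\rho=1$ and $0<b<2$, the sequence started at $x^0=y^0=-b/2$, $\mu^0=\nu^0=0$ does not converge.*

*(ii) Fix $a,b,\rho>0$ with $a\rho<1$. There is $c>0$ such that, for every sufficiently large $k$, the problem with $s=k^{-1/4}$ has an initial point $z^0\in\Omega\setminus\{z^*\}$ for which*

$$r(z^k)\ge g_1(y^k)\ge c\,\|z^0-z^*\|\,k^{-1/4}.$$

Part (i) shows that the condition $a\rho<1$ cannot be dropped. Part (ii) shows that the uniform bound (10) has the exact order. It is consistent with Theorem 1(iii), because the instance depends on $k$.

**Remark 2:** In part (i), equation (3) minimises the augmented Lagrangian exactly in $x$. The iterates are thus also those of the ADMM-based algorithm of Xu et al. (2018) with one inner step of size $b$. That algorithm can therefore fail on a linear program which PDFO, with a shorter agent step and small $b$, solves at a linear rate.

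## 4 Conclusions

Under Assumptions 1–3 and the step sizes (8), the unmodified PDFO method converges without strong convexity. Its worst-case last-iterate KKT residual has order $k^{-1/4}$, and an error bound makes the convergence linear.

Two questions remain. One is the largest admissible value of $b$, since our proof does not aim at a good constant $c_0$. The other is whether the damping survives communication delays.

## Appendix A: Fixed points and test filters

**Proof of Lemma 1:** By the optimality condition for projections, the fixed points are the zeros of $\Phi$. These are the saddle points of $\mathcal L$ on $\Omega$, and they include $\mathcal Z^*$.

Conversely, let $z$ be such a saddle point. Saddle points form a product set, so $(x,y,\mu^\circ,\nu^\circ)$ is one too. Thus $\nu^\circ$ maximises $\langle\cdot,G(y)\rangle$ on $\mathcal D$, and $\nu^\circ_j<\nu_{\max}$ forces $G(y)\le0$. The maximum is therefore zero, both on $\mathcal D$ and on $\mathbb R^m_+$. Hence $z$ remains a saddle point when $\mathcal D$ is replaced by $\mathbb R^m_+$. □

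Let $S$ be the shift $(Sv)^k=v^{k+1}$. A *filter* is a real Laurent polynomial $H=\sum_jH_jS^j$, and $\bar H\triangleq\sum_jH_jS^{-j}$. Put

$$\Delta\triangleq1-S^{-1},\qquad T_j\triangleq2-S^j-S^{-j},\qquad T\triangleq T_1=\Delta\bar\Delta=\Delta+\bar\Delta.$$

Write $H\succeq0$ if $H=\bar H$ and $H$ is nonnegative on the unit circle. By the Fejér–Riesz theorem, such an $H$ equals $\bar FF$ for some filter $F$.

Define the filter $\sigma_H$ by $2\Delta\sigma_H=H-S^{-1}\bar H$. This is possible because the right side vanishes at $S=1$. Using $\bar\Delta=-S\Delta$, we get

$$2T\sigma_H=\bar\Delta H+\Delta\bar H,\qquad SH-\bar H=-2\bar\Delta\sigma_H,\qquad H+\bar H=2(\sigma_H+\sigma_{\bar H}).\tag{A1}$$

In particular, $\bar\sigma_H=\sigma_H$. Also, $\sigma_{\Delta T}=T$.

**Lemma 2:** *For each $q\in\{0,1\}$ there are filters $P,Q,W$ and numbers $\omega,\kappa>0$ such that:*

*(a) $P(1)=Q(1)=\omega$ and $(1-\Delta^2)P-Q=\Delta^4W$.*

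*(b) $\sigma_Q=\kappa T^2$, $\sigma_P\succeq T$ and $\sigma_{\bar P}\succeq1$.*

*(c) For $0\le\varepsilon\le1/10$, all nonconstant terms of $T^qP$ and $T^q(Q\pm\varepsilon\Delta T)$ have nonpositive coefficients. In $T^q(Q+\varepsilon\Delta T)$, the coefficients of $S,S^{-1},S^{-2}$ are at most $-1/2$.*

**Proof of Lemma 2:** We use the expansions

$$\Delta T=-S+3-3S^{-1}+S^{-2},\qquad\Delta T^2=S^2-5S+10-10S^{-1}+5S^{-2}-S^{-3}.$$

For $q=0$, take

$$P=-28S+63-21S^{-1},\qquad Q=-26S+48-2S^{-1}-S^{-2}-5S^{-3}.$$

Multiplying out gives $\omega=14$, $W=26S$, $\kappa=5/2$, $\sigma_P=14T$ and $\sigma_{\bar P}=14+\frac{21}2T$. Property (c) is read off the coefficients.

For $q=1$, take

$$P=14S^2+28S+119+18S^{-1}+15S^{-2}+12S^{-3}+9S^{-4}+6S^{-5}+3S^{-6},$$

$$Q=4(S^2+3S+27+17S^{-1}+8S^{-2}).$$

Then $\omega=224$, $\kappa=2$, and

$$\begin{aligned}
W&=-(4S^2+42+42S^{-1}+27S^{-2}+12S^{-3}+3S^{-4}),\\
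2\sigma_P&=3T_1+16T_2+18T_3+9T_4+3T_5,\\
2T\sigma_{\bar P}&=87T_1-11T_2+3(T_3+T_4+T_5+T_6+T_7),\\
TP&=192-14S^3-77S-98S^{-1}-3S^{-7},\\
TQ&=4(34-S^3-S^2-22S-S^{-1}-S^{-2}-8S^{-3}).
\end{aligned}$$

Since $T_j\succeq0$ and $4T-T_2=T^2\succeq0$, we have $\sigma_P\succeq\frac32T$ and $\sigma_{\bar P}\succeq\frac{43}2$. The last two lines give (c). □

## Appendix B: Proof of Theorem 1

Below, $C_0$ denotes an absolute constant, while $c,C>0$ may depend on $a,b,\rho,\Lambda,\delta$. All three may change from line to line. Put

$$\alpha\triangleq1/a-\rho,\qquad\gamma\triangleq\rho(1-a\rho)=\frac{\alpha\rho}{\alpha+\rho}.$$

By equation (8), $\alpha\ge L_f$ and $0<\gamma\le\min\{\alpha,\rho\}$. Define

$$\lambda^k=\mu^k+\rho\Delta y^k,\quad\xi^k=\nabla f(x^k),\quad\ell_k=h+\langle\nu^k,G\rangle,\quad w^k=\nabla\ell_k(y^k),\quad G^k=G(y^k).$$

Equation (5) gives $\lambda^k=\mu^{k-1}+\rho(x^k-y^{k-1})$. Hence there are $e_x^k\in\mathcal N_{\mathcal X}(x^k)$, $e_y^k\in\mathcal N_{\mathcal X}(y^k)$ and $e_\nu^k\in\mathcal N_{\mathcal D}(\nu^k)$ such that

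$$\alpha\Delta x+S^{-1}\xi+\lambda+e_x=0,\tag{B1}$$

$$b^{-1}\Delta y+S^{-1}w-\lambda+e_y=0,\tag{B2}$$

$$b^{-1}\Delta\nu-G+e_\nu=0,\tag{B3}$$

$$x=(1-\Delta^2)y+\rho^{-1}\Delta\lambda.\tag{B4}$$

The first three hold for $k\ge1$ and the last for $k\ge2$.

Let $z^*$ be a fixed point, and let the index $*$ refer to the corresponding constant trajectory. We treat two cases at once. For $q=0$ put $k'=*$, and for $q=1$ put $k'=k-1$. For any sequence $v$, write $\hat v^k=v^k-v^{k'}$. Thus a hat denotes an error when $q=0$ and an increment when $q=1$. For $k\ge3$, the hatted sequences satisfy (B1)–(B4), and

$$\|\hat\xi^k\|\le\alpha\|\hat x^k\|,\qquad\|\hat G^k\|\le\sqrt\delta\|\hat y^k\|,\qquad\|\hat w^k\|\le\Lambda\|\hat y^k\|+\sqrt\delta\|\hat\nu^k\|.\tag{B5}$$

The proof uses finitely many filters of fixed degree. Let $J$ be an absolute integer exceeding every total time shift that occurs, and let $k_0=J+4$. With $u=(x,y,\lambda,\nu)$ and $k\ge k_0$, set

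$$U_k=\max_{|j|\le J+1}\|\hat u^{k+j}\|,\qquad U'_k=\max_{|j|\le J}\|\Delta\hat u^{k+j}\|\le2U_k.$$

The theorem rests on the following dissipation inequality.

**Lemma 3:** *Let Assumptions 2–3 and equation (8) hold, with $c_0$ a sufficiently small absolute constant. For each $q\in\{0,1\}$ there is a real sequence $(V_k)_{k\ge k_0}$ such that*

$$V_{k+1}+c\|\Delta^2\hat u^{k+1}\|^2\le V_k,\qquad c\|\hat u^k\|^2-CU_kU'_k\le V_k\le CU_k^2.\tag{B6}$$

**Proof of Lemma 3:** We proceed in five steps.

**Step 1. Rules for summation by parts.** Call a scalar sequence $R_k$ *negligible* if

$$|R_k|\le C_0\Theta_k+CU_kU'_k,\qquad\Theta_k\triangleq\|\hat y^k\|\Big((a^{-1}+\Lambda)\|\hat y^k\|+\|\hat\lambda^k\|+\sqrt\delta\|\hat\nu^k\|\Big).$$

Write $A\simeq B$ if $A_k-B_k=R_k-R_{k-1}$ with $R$ negligible. Write $A\gtrsim B$ if $A-B\simeq A'$ for some nonnegative sequence $A'$.

At every shifted time $k+j$ that occurs, (B1)–(B5) give the following norm bounds, each up to an added $CU'_k$.

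| Vectors at time $k+j$ | Bound |
|---|---|
| $\hat x,\ \hat y,\ \hat\xi/\alpha$ | $\Vert\hat y^k\Vert$ |
| $\alpha\hat x,\ \hat\xi,\ \hat\lambda,\ \hat w,\ \hat e_x,\ \hat e_y$ | $(\alpha+\Lambda)\Vert\hat y^k\Vert+\Vert\hat\lambda^k\Vert+\sqrt\delta\Vert\hat\nu^k\Vert$ |
| $\hat\nu$ | $\Vert\hat\nu^k\Vert$ |
| $\hat G,\ \hat e_\nu$ | $\sqrt\delta\Vert\hat y^k\Vert$ |

Inner products between the first two rows are therefore negligible, as are those between the last two rows. So is any product of a vector bounded by $CU_k$ with one bounded by $CU'_k$, even after multiplication by a parameter-dependent constant.

Each such product can be shifted in time under $\simeq$. For these products we thus have $\langle v,Hv'\rangle\simeq\langle\bar Hv,v'\rangle$. By Fejér–Riesz, we also have $\langle v,Hv\rangle\gtrsim0$ when $H\succeq0$.

Now let $v$ be a component of $\hat u$, and write $H=H(1)+F\Delta$. By (A1), the symmetric part of $H(1)/2+F$ is $\sigma_H$. Since $2\langle\Delta v,v\rangle=\Delta\|v\|^2+\|\Delta v\|^2$, it follows that

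$$\langle\Delta v,Hv\rangle\simeq\tfrac12H(1)\,\Delta\|v\|^2+\langle\Delta v,\sigma_H\Delta v\rangle.\tag{B7}$$

Only products of differences were shifted here, so (B7) may be multiplied by parameter-dependent constants.

**Step 2. Consequences of convexity.** A convex function $\phi$ on $\mathbb R^p$ with $L$-Lipschitz gradient satisfies (Nesterov, 2004, Theorem 2.1.5)

$$\|\nabla\phi(v)-\nabla\phi(v')\|^2\le2L\big(\phi(v')-\phi(v)-\langle\nabla\phi(v),v'-v\rangle\big).\tag{B8}$$

For indices $k,l$, which may equal $*$, define

$$\begin{aligned}
K_v(k,l)&=\langle e_v^k,v^k-v^l\rangle,\qquad v\in\{x,y,\nu\},\\
K_f(k,l)&=f(x^l)-f(x^k)-\langle\xi^k,x^l-x^k\rangle-\|\xi^l-\xi^k\|^2/(2\alpha),\\
K_G(k,l)&=\ell_k(y^l)-\ell_k(y^k)-\langle w^k,y^l-y^k\rangle.
\end{aligned}$$

All five kernels are nonnegative and vanish for $k=l$. For each of them, put

$$\hat K(k,l)=K(k,l')+K(k',l)-K(k,l)-K(k',l').$$

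Terms that depend on only one index cancel, leaving

$$\hat K_v(k,l)=\langle\hat e_v^k,\hat v^l\rangle,\quad\hat K_f(k,l)=\langle\hat\xi^k,\hat x^l-\hat\xi^l/\alpha\rangle,\quad\hat K_G(k,l)=\langle\hat w^k,\hat y^l\rangle-\langle\hat\nu^k,\hat G^l\rangle.$$

At nearby times these are negligible by Step 1. The kernels themselves are then negligible too, by nonnegativity and the following identities. For $q=0$,

$$K(k,*)+K(*,k)=\hat K(k,k),$$

$$K(k,l)+K(l,k)=\hat K(k,k)+\hat K(l,l)-\hat K(k,l)-\hat K(l,k).$$

For $q=1$ and $k<l$, we have $K(k,l)+K(l,k)=\sum_{k<i,j\le l}\hat K(i,j)$.

We may therefore shift the kernels in time, which gives

$$\hat K(k,k+j)\simeq\begin{cases}K(k,*)+K(*,k)-K(k,k+j),&q=0,\\K(k,k+j-1)+K(k,k+j+1)-2K(k,k+j),&q=1.\end{cases}$$

Consequently, for each filter $H$ used below, all of which have $H(1)>0$,

$$\sum_jH_j\hat K(k,k+j)\gtrsim-\sum_{j\ne0}(T^qH)_j\,K(k,k+j).\tag{B9}$$

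Take $P,Q$ from Lemma 2. Put $M=Q-\varepsilon\Delta T$ and $N=Q+\varepsilon\Delta T$, with $\varepsilon\in(0,1/10]$ to be fixed in Step 5. Pair the hatted equations (B1), (B2), (B3) with $P\hat x$, $M\hat y$, $N\hat\nu$, respectively, and add. The three normal-vector terms are $\gtrsim0$ by (B9) and Lemma 2(c). Hence

$$0\gtrsim I_1+I_2+I_3+I_4,\tag{B10}$$

where

$$\begin{aligned}
I_1&=\alpha\langle\Delta\hat x,P\hat x\rangle+\langle S^{-1}\hat\xi,P\hat x\rangle,&I_2&=\langle\hat\lambda,P\hat x-M\hat y\rangle,\\
I_3&=b^{-1}\big(\langle\Delta\hat y,M\hat y\rangle+\langle\Delta\hat\nu,N\hat\nu\rangle\big),&I_4&=\langle S^{-1}\hat w,M\hat y\rangle-\langle\hat G,N\hat\nu\rangle.
\end{aligned}$$

**Step 3. The agent and consensus terms.** Let $v=\bar\Delta\hat x$. Since $\alpha\|\hat x\|^2$ is negligible, (B7) and (A1) give

$$I_1\simeq\alpha\langle v,\sigma_Pv\rangle-2\langle\hat\xi,\sigma_Pv\rangle+\langle\hat\xi,\bar P\hat x\rangle.$$

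By Lemma 2(b), there is an absolute $\theta\in(0,1]$ with $\sigma_{\bar P}\succeq\theta\sigma_P$. Applying (B9) to $K_f$ and $\bar P$, and then using (A1), we obtain

$$\langle\hat\xi,\bar P\hat x\rangle\gtrsim\frac1\alpha\langle\hat\xi,\bar P\hat\xi\rangle\simeq\frac1\alpha\langle\hat\xi,(\sigma_P+\sigma_{\bar P})\hat\xi\rangle\gtrsim\frac{1+\theta}\alpha\langle\hat\xi,\sigma_P\hat\xi\rangle.$$

Put $c_1=\theta/(1+\theta)\le1/2$ and $\tilde v=\hat\xi-\alpha v/(1+\theta)$. Completing the square and using $\sigma_P\succeq T$ yields

$$I_1\gtrsim\frac{1+\theta}\alpha\langle\tilde v,\sigma_P\tilde v\rangle+c_1\alpha\langle v,\sigma_Pv\rangle\gtrsim c_1\alpha\|\Delta^2\hat x\|^2.\tag{B11}$$

Next, (B4) and Lemma 2(a) give $P\hat x-M\hat y=\rho^{-1}P\Delta\hat\lambda+\Delta(\Delta^3W+\varepsilon T)\hat y$. Therefore

$$I_2\simeq\rho^{-1}\langle\Delta\hat\lambda,\bar P\hat\lambda\rangle+\langle\bar\Delta\hat\lambda,(\Delta^3W+\varepsilon T)\hat y\rangle.$$

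Apply (B7) and $\sigma_{\bar P}\succeq1$ to the first term, and Young's inequality to the second. This gives

$$I_2\gtrsim\frac\omega{2\rho}\Delta\|\hat\lambda\|^2+\frac1{2\rho}\|\Delta\hat\lambda\|^2-C_0\rho\|\Delta^3\hat y\|^2-\rho\varepsilon^2\|\Delta^2\hat y\|^2.\tag{B12}$$

**Step 4. The cloud terms.** We have $\sigma_M=\kappa T^2-\varepsilon T$ and $\sigma_N=\kappa T^2+\varepsilon T$. By (B7),

$$I_3\gtrsim\frac\omega{2b}\Delta\big(\|\hat y\|^2+\|\hat\nu\|^2\big)+\frac\kappa b\|\Delta^3\hat y\|^2+\frac\varepsilon b\big(\|\Delta^2\hat\nu\|^2-\|\Delta^2\hat y\|^2\big).\tag{B13}$$

The terms containing $\varepsilon$ cancel in $SM-\bar N$. Thus (A1) gives $SM-\bar N=-2\kappa\bar\Delta T^2=2\kappa\bar\Delta^2S\Delta^3$, and so

$$I_4\simeq\big[\langle\hat w,\bar N\hat y\rangle-\langle\hat\nu,\bar N\hat G\rangle\big]+2\kappa\langle\Delta^2\hat w,S\Delta^3\hat y\rangle.$$

By (B9) for $K_G$ and $\bar N$, and by Lemma 2(c), the bracket is

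$$\gtrsim\tfrac12\sum_{j\in\{-1,1,2\}}K_G(k,k+j).$$

To estimate the last inner product, note that $\Delta^2\hat w=\Delta^{2+q}w$. For $0\le l\le3$, write

$$w^{k-l}=\nabla h(y^{k-1})+\nabla G(y^{k-1})^\top\nu^{k-l}+\eta_l,\qquad\eta_l=\nabla\ell_{k-l}(y^{k-l})-\nabla\ell_{k-l}(y^{k-1}).$$

Here $\eta_1=0$, and $\|\eta_l\|^2\le2\Lambda K_G(k-l,k-1)$ by (B8). The term $\nabla h(y^{k-1})$ disappears on taking differences. Hence

$$\|\Delta^2\hat w^k\|\le\sqrt\delta\|\Delta^2\hat\nu^k\|+3\sum_{l\in\{0,2,3\}}\sqrt{2\Lambda K_G(k-l,k-1)}.$$

Up to time shifts, these three kernels are exactly those supplied by the bracket. Young's inequality therefore gives

$$I_4\gtrsim-\frac\varepsilon{2b}\|\Delta^2\hat\nu\|^2-C_0\Big(\Lambda+\frac{b\delta}\varepsilon\Big)\|\Delta^3\hat y\|^2.\tag{B14}$$

**Step 5. Choice of the constants.** Define

$$E=\frac\omega{2b}\big(\|\hat y\|^2+\|\hat\nu\|^2\big)+\frac\omega{2\rho}\|\hat\lambda\|^2,\qquad\Gamma=\alpha\|\Delta^2\hat x\|^2+\rho\|\Delta^3\hat y\|^2+\frac1\rho\|\Delta\hat\lambda\|^2.$$

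Set $\varepsilon=c_1b\gamma/300$. Since $b\gamma\le b\rho\le1$, we have $\varepsilon\le1/10$ and $\rho\varepsilon^2\le\varepsilon/b$. By equation (8), the total coefficient of $\|\Delta^3\hat y\|^2$ in (B12)–(B14) is at least

$$b^{-1}\big(\kappa-C_0c_0(2+300/c_1)\big).$$

This is at least $c_1\rho$ when $c_0$ is small, because $b^{-1}\ge\rho/c_0$. Equation (B10) now becomes

$$0\gtrsim\Delta E+c_1\Gamma+\frac\varepsilon{2b}\|\Delta^2\hat\nu\|^2-\frac{2\varepsilon}b\|\Delta^2\hat y\|^2.$$

The agents' damping absorbs the negative term. Indeed, (B4) gives $\Delta^2\hat y=\Delta^2\hat x+\Delta^4\hat y-\rho^{-1}\Delta^3\hat\lambda$. Since $4\succeq T$,

$$3\|\Delta^2\hat x\|^2+12\|\Delta^3\hat y\|^2+48\rho^{-2}\|\Delta\hat\lambda\|^2\gtrsim\|\Delta^2\hat y\|^2.$$

As $\gamma\le\min\{\alpha,\rho\}$, this implies $48\Gamma\gtrsim\gamma\|\Delta^2\hat y\|^2$, and hence $\frac12c_1\Gamma\gtrsim\frac{3\varepsilon}b\|\Delta^2\hat y\|^2$. We conclude that

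$$0\gtrsim\Delta E+\frac{c_1}2\Gamma+\frac\varepsilon{2b}\big(\|\Delta^2\hat y\|^2+\|\Delta^2\hat\nu\|^2\big)\gtrsim\Delta E+c\|\Delta^2\hat u\|^2.$$

This is the first inequality in (B6), with $V=E+R$ and $R$ negligible. The absolute constant in the bound on $R$ is uniform in $\varepsilon\le1/10$, so it does not depend on $c_0$.

Finally, equation (8) gives $b(a^{-1}+\Lambda)\le2c_0$, $b\rho\le c_0$ and $b^2\delta\le c_0^2a\gamma\le c_0^2$. Thus $\Theta_k\le C_0\sqrt{c_0}\,E_k$. After decreasing $c_0$ once more, $|R_k|\le E_k/2+CU_kU'_k$. Together with $\|\hat x^k\|\le\|\hat y^k\|+CU'_k$, this proves the bounds on $V_k$. □

The sequence $V_k$ is not obviously nonnegative, so stability needs a separate argument.

**Lemma 4:** *In the setting of Lemma 3, let $d=\|z^0-z^*\|$ if $q=0$, and $d=\|z^1-z^0\|$ if $q=1$. Then*

$$\sup_{k\ge q}\|\hat z^k\|\le Cd,\qquad\sum_{k>k_0}\|\Delta^2\hat u^k\|^2\le Cd^2.\tag{B15}$$

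**Proof of Lemma 4:** The map $z^k\mapsto z^{k+1}$ is $C$-Lipschitz on $\Omega$, and $\hat\lambda=\hat\mu+\rho\Delta\hat y$. Hence $\hat z^k$ and $\hat u^k$ are bounded by $Cd$ for $k\le k_0+J+1$, and $V_{k_0}\le Cd^2$.

Suppose first that $\mathcal X$ and $\mathcal D$ are bounded. Then $\Delta\hat u$ is bounded, by (B4). Equation (B6) gives $c\|\hat u^k\|^2\le V_{k_0}+O(1+\|\hat u^k\|)$, so $\bar U\triangleq\sup_{k\ge2}\|\hat u^k\|$ is finite. Consequently $V_k$ is bounded below, and $\Delta^2\hat u^k\to0$.

For every integer $t\ge1$,

$$t\Delta\hat u^k=\hat u^{k+t}-\hat u^k-\sum_{j=1}^t(t+1-j)\Delta^2\hat u^{k+j},$$

and therefore

$$\|\Delta\hat u^k\|\le2\bar U/t+t\sup_{j>k}\|\Delta^2\hat u^j\|.\tag{B16}$$

Letting $k\to\infty$ and then $t\to\infty$ shows that $\Delta\hat u^k\to0$. Thus $\liminf V_k\ge0$, and summing (B6) proves the second bound in (B15).

That bound, (B16) and the initial estimates give $U'_k\le2\bar U/t+Ctd$ for all $k\ge k_0$. By (B6),

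$$\bar U^2\le Cd^2+C\bar U(\bar U/t+td),$$

where $C$ is independent of $t$. Choosing $t\ge2C$ yields $\bar U\le Cd$ with a new constant. This proves the first bound. None of the constants depends on the size of $\mathcal X$ or $\mathcal D$.

In general, take $B>C\|z^0-z^*\|$, where $C\ge1$ is the constant just obtained for $q=0$. Replace $\mathcal X$ by $\{x\in\mathcal X:\|x-x^*\|_\infty\le B\}$, and $\nu_{\max}$ by $\min\{\nu_{\max},\|\nu^*\|_\infty+B\}$. The point $z^*$ is still fixed, and $\Lambda$ and $\delta$ remain valid bounds.

By the bounded case, the modified iterates satisfy the added constraints strictly. By convexity, removing these inactive constraints does not change any projection. The two recursions thus coincide, and (B15) holds for both values of $q$. □

**Proof of Theorem 1:** Lemma 4 with $q=0$ gives equation (9). Since any iterate can serve as the initial point, Lemma 4 also gives

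$$\|z^k-z^*\|\le C\|z^j-z^*\|,\qquad\|\Delta z^k\|\le C\|\Delta z^j\|,\qquad k\ge j\ge1.\tag{B17}$$

Take $q=0$, and let $z^*$ be the point of $\mathcal Z^*$ nearest to $z^0$, at distance $d$. Sum the identity

$$\|\Delta\hat u^j\|^2=\langle\Delta\hat u^j,\hat u^j\rangle-\langle\Delta\hat u^{j-1},\hat u^{j-1}\rangle-\langle\Delta^2\hat u^j,\hat u^{j-1}\rangle$$

over $k_0<j\le k$. By (B15) and the Cauchy–Schwarz inequality, the sum is at most $Cd^2\sqrt k$. Since $\Delta\mu=\Delta\lambda-\rho\Delta^2y$, and each initial term is at most $Cd^2$,

$$\sum_{j=1}^k\|\Delta z^j\|^2\le Cd^2\sqrt k.$$

The second inequality in (B17) now gives $\|\Delta z^k\|\le Cdk^{-1/4}$. By (B1)–(B3) and equation (5), the set $\Phi(z^k)$ contains

$$\big(\Delta\xi^k-\alpha\Delta x^k-\rho\Delta y^k,\ \ \Delta w^k-(b^{-1}-\rho)\Delta y^k,\ \ -\Delta\mu^k/\rho,\ \ -\Delta\nu^k/b\big).$$

Hence $r(z^k)\le C\|\Delta z^k\|$, which proves equation (10) and completes (ii).

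The sequence $z^k$ is bounded and $\Delta z^k\to0$. It therefore has a cluster point $z^\infty$, which is a fixed point by continuity and belongs to $\mathcal Z^*$ by Lemma 1. The first inequality in (B17), with $z^*=z^\infty$, shows that the whole sequence converges. This proves (i).

Apply equation (10) with initial point $z^{\lfloor k/2\rfloor}$, whose distance to $\mathcal Z^*$ tends to zero. This gives $r_k\triangleq r(z^k)=o(k^{-1/4})$. By equation (7), $\|x^k-y^k\|\le r_k$.

For $v\in\Phi(z^k)$ and $z\in\Omega$, convexity and concavity of $\mathcal L$ give

$$\mathcal L(x^k,y^k,\mu,\nu)-\mathcal L(x,y,\mu^k,\nu^k)\le\langle v,z^k-z\rangle.$$

Take $v$ of minimal norm and $(x,y,\mu)=(x^\circ,y^\circ,\mu^\circ)$. Since $z^\circ$ is a saddle point, for each fixed $\nu\in\mathcal D$ we obtain

$$\mathcal L(x^k,y^k,\mu^\circ,\nu)\le F^*+O(r_k),\qquad\mathcal L(x^k,y^k,\mu^\circ,\nu^\circ)\ge F^*.$$

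By Assumption 1, we may choose $\nu$ by increasing the $j$th entry of $\nu^\circ$ by a small fixed amount. Subtracting the two inequalities gives $[g_j(y^k)]_+=O(r_k)$. The first inequality with $\nu=0$, together with the second, then gives $|f(x^k)+h(y^k)-F^*|=O(r_k)$. This proves (iii). □

## Appendix C: Proofs of Corollary 1 and Theorem 2

**Proof of Corollary 1:** Write $d_k=\operatorname{dist}(z^k,\mathcal Z^*)$ and $r_k=r(z^k)$. By the error bound and equation (10), there is $C'$ such that $d_{k+t}\le C't^{-1/4}d_k$ for all large $k$ and all $t\ge1$. Fix $t$ so that the factor is at most $1/2$. Then $d_k$ decays geometrically. Equation (9), started at $z^k$, gives $\|z^k-z^\infty\|\le(1+C)d_k$.

To verify the error bound, we use a theorem of Robinson (1981). If the graph of $\Psi$ is a finite union of polyhedra and $\Psi^{-1}(0)\neq\emptyset$, then there is $C'$ such that $\operatorname{dist}(z,\Psi^{-1}(0))\le C'\operatorname{dist}(0,\Psi(z))$ whenever the latter distance is small enough. In case (a), this applies to $\Psi=\Phi$.

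For case (b) we use a standard argument; compare Hager and Gowda (1999). Let $x^*$ be the unique primal solution. Form $\Psi$ from $\Phi$ by evaluating $\nabla f,\nabla h,\nabla G,G$ at $x^*$ and appending the component $y-x^*$. Its graph is a finite union of polyhedra, and $\Psi^{-1}(0)=\mathcal Z^*$. Since $\|x^k-y^k\|\le r_k$, Robinson's theorem gives

$$d_k=O(r_k+\|y^k-x^*\|).$$

The map $\Phi$ with $\nabla f$ and $\nabla h$ deleted is monotone. Comparing $z^k$ with its nearest point in $\mathcal Z^*$ therefore gives

$$\begin{aligned}
r_kd_k&\ge\langle\nabla f(x^k)-\nabla f(x^*),x^k-x^*\rangle+\langle\nabla h(y^k)-\nabla h(x^*),y^k-x^*\rangle\\
&\ge M_{f+h}\|y^k-x^*\|^2-2L_fr_kd_k,
\end{aligned}$$

where $M_{f+h}$ is the strong convexity constant. Thus $d_k=O(r_k+\sqrt{r_kd_k})$, which implies $d_k=O(r_k)$. □

**Proof of Theorem 2:** For (i), as long as no projection changes its argument, equation (3) gives $x^{k+1}=y^k-\mu^k/\rho$. The other updates reduce to

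$$y^{k+1}=y^k+b(1-\nu^k),\qquad\nu^{k+1}=\nu^k+by^{k+1},\qquad\mu^{k+1}=\rho(y^k-y^{k+1}).$$

With $\varphi=2\arcsin(b/2)\in(0,\pi)$, the solution is

$$y^k=\sin\big((k-\tfrac12)\varphi\big),\qquad\nu^k=1-\cos k\varphi,$$

with $x^1=y^0$ and $x^{k+1}=2y^k-y^{k-1}$ for $k\ge1$. These points lie in $\Omega$, so they are the actual iterates. They do not converge.

For (ii), let $\alpha=1/a-\rho>0$. For a small complex number $t$, put

$$d=1-e^{-t},\qquad\chi=\frac{\rho(1-d^2)}{\rho+\alpha d^2}.$$

Consider the complex sequence

$$(x^k,\ y^k,\ \mu^k,\ \nu^k-1)=e^{kt}\big(\chi,\ 1,\ -d(\alpha\chi+\rho),\ bs/d\big).\tag{C1}$$

It satisfies equation (5), and $\lambda^k=-\alpha d\chi e^{kt}$. With zero normal vectors it satisfies (B1) and (B3). It satisfies (B2) exactly when

$$4\sinh^2(t/2)\,(b^{-1}+\alpha\chi)=-bs^2.\tag{C2}$$

Put $m_0=b^{-1}+\alpha$ and $\beta=\alpha(1+\alpha/\rho)>0$. Since $d^2=t^2-t^3+O(t^4)$,

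$$b^{-1}+\alpha\chi=m_0-\beta t^2+\beta t^3+O(t^4).$$

The left side of (C2) is therefore $m_0\psi(t)^2$, where $\psi$ is analytic near zero with real coefficients, and

$$\psi(t)=t+\psi_3t^3+\frac\beta{2m_0}t^4+O(t^5),\qquad\psi^{-1}(v)=v-\psi_3v^3-\frac\beta{2m_0}v^4+O(v^5).$$

With $\tau=s\sqrt{b/m_0}$, the number $t=\psi^{-1}(\mathrm i\tau)$ solves (C2). As $s\to0$,

$$|d|\sim\tau,\qquad\operatorname{Re}t=-\frac\beta{2m_0}\tau^4+O(\tau^5).$$

For small $s$, the constant vector in (C1) is thus bounded uniformly in $s$, and $-Cs^4\le\operatorname{Re}t<0$.

Now fix a large $k$ and let $s=k^{-1/4}$. Multiply (C1) by a complex number of small modulus $\epsilon$, with its argument chosen to make $y^k$ positive. Take real parts. The resulting trajectory stays within $C\epsilon$ of $z^*$ at all times. For small $\epsilon$ it lies in the interior of $\Omega$, so it is a PDFO trajectory. Since $\nu^k$ is interior to $\mathcal D$ and $ks^4=1$,

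$$r(z^k)\ge g_1(y^k)=s\epsilon e^{k\operatorname{Re}t}\ge e^{-C}\epsilon k^{-1/4}\ge c\|z^0-z^*\|k^{-1/4}.\qquad\square$$
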